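\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bE}{\mathbf E}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\bd}{\overleftarrow{\mathrm d}}
\renewcommand{\d}{\mathrm d}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Time-Inverse Doubly Stochastic Equations and the Optimal Filtering of Elliptic Diffusions with Finite Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a time-inverse forward backward doubly stochastic differential equation characterizes the unnormalized filtering density whenever the drift and the observation function are square integrable in time along the signal. The diffusion coefficient of the signal is bounded, Lipschitz and uniformly elliptic, and the initial law has a density. The dimension is arbitrary, and the drift and the observation function need no continuity, growth or moment condition. If the unobserved noise is uniformly nondegenerate, they may depend on past observations; the density is then the minimal nonnegative solution, and the only nonnegative solution of mass at most one. For arbitrary correlation and coefficients independent of the observations, the latter characterization holds in a generalized sense.
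\end{abstract}

\section{Introduction}

This paper concerns the conditional law of a diffusion $U_t$ with drift $b$, given observations $V$ of $h(U)$ in a noise which may also drive $U$. By the work of Kallianpur and Striebel \cite{KS} and Zakai \cite{Z}, this law is obtained by normalizing the solution of a linear stochastic partial differential equation (SPDE). The variational theory \cite{P79,RL} treats this SPDE for bounded measurable $b$ and $h$ when the unobserved noise is nondegenerate. Krylov \cite{K09} proved $L^p$ regularity of the density for bounded Lipschitz coefficients. Davie, Germ and Gy\"ongy \cite{DGG} allow degenerate noise, with Lipschitz $b$, bounded Lipschitz $h$ and an initial density in $L^p$, $p\ge2$. Recent well-posedness results use rough paths \cite{BFLZ}, weighted Sobolev spaces \cite{SZY}, or backward SPDEs \cite{XXY}. The last of these covers observation-dependent coefficients of linear growth, with Lipschitz drift and independent noises.

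A second description uses the forward backward doubly stochastic differential equations (FBDSDEs) of Pardoux and Peng \cite{PP}. Bao, Cao and Han \cite{BCH} showed that a time-inverse FBDSDE yields the unnormalized density. Their proof is written in dimension one, for diffusion coefficients independent of the state, and for $b\in C^4$ and $h\in C^3$ with compactly supported derivatives. Their equation contains $b'$. Later work has addressed jumps and numerical methods \cite{ABM,LB,BAL}. Doubly stochastic representations of Sobolev solutions of SPDEs, including divergence terms, are given in \cite{BM,MS}. These are $L^2$ theories with Lipschitz generators and a contraction condition. For a linear filtering equation this means bounded coefficients and nondegenerate unobserved noise.

We prove the theorem of \cite{BCH} with a single hypothesis on the measurable functions $b$ and $h$:
\begin{equation}\label{energy}
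\int_0^T\big(|b_t(U_t)|^2+|h_t(U_t)|^2\big)\d t<\infty\quad\text{a.s.}
\end{equation}
This is the condition under which the Girsanov likelihood of the model can be written down. The dimension and the initial density are arbitrary. The diffusion coefficient of the signal may depend on the state, and is bounded, Lipschitz and uniformly elliptic.

When the unobserved noise is uniformly nondegenerate, $b$ and $h$ may also depend on past observations. Theorem \ref{main} then shows that the filtering density is the minimal nonnegative solution of the time-inverse FBDSDE, and the only nonnegative solution of mass at most one. The equation is imposed on every time interval on which its coefficients are square integrable along the auxiliary diffusion. For $b,h\in L^2_{loc}$ this is all of $[0,T]$. Theorem \ref{degenerate} treats arbitrary correlation, including a signal driven by the observation noise alone, for $b,h$ independent of the observations. In that case the density need not give a solution in the ordinary sense, and we characterize it as a generalized solution. To our knowledge neither characterization was known for general locally square integrable coefficients. We do not treat jumps or a degenerate total diffusion matrix, which \cite{DGG} allows for Lipschitz coefficients.

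The main difficulty is that the equation contains local martingales running in opposite directions, so no stopping time localizes it. We replace stopping by two arguments. A pathwise version of Moser's logarithmic estimate \cite{M} gives existence. A self-normalized martingale bound gives a comparison theorem in which the competing solution is not assumed to have any moments. The use of forward and backward integrals for a divergence is due to Lyons and Zheng \cite{LZ} and Stoica \cite{S}. Time reversal under a finite energy condition goes back to F\"ollmer \cite{F}. Our generalized solutions follow the weighted Wiener chaos solutions of Lototsky and Rozovskii \cite{LR}. Unlike \cite{BCH} we use a Zakai equation, but only for an auxiliary killed model.

Section \ref{sec:pre} formulates the problem and develops the two-sided calculus. Section \ref{sec:main} proves a Feynman--Kac formula for the killed model, solves the time-inverse equation, and derives the main theorems. Section \ref{sec:close} contains closing remarks.

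\section{Preliminaries}\label{sec:pre}

Fix $T>0$. Let $\mathbb W$ be Wiener measure on $C([0,T];\R^l)$, and put $\mu=\d x\otimes\mathbb W$ on $\R^d\times C([0,T];\R^l)$. Functions $g_t(x,v)$ of time, state and observation path are always progressively measurable in $v$, and we usually omit $v$. We write $\langle f,g\rangle=\int fg\,\d x$. For a matrix $S$ that is Lipschitz in $x$, $\dv S$ is a bounded Borel version of $(\sum_i\partial_iS_{ij})_j$.

\subsection{The optimal filtering problem}

Consider
\begin{equation}\label{model}
\left\{\begin{aligned}
\d U_t&=b_t(U_t,V)\,\d t+\rho_t(U_t)\,\d W^0_t+\tilde\rho_t(U_t)\,\d B_t,\\
\d V_t&=h_t(U_t,V)\,\d t+\d B_t,\qquad V_0=0,
\end{aligned}\right.
\end{equation}
where $U_t\in\R^d$, $V_t\in\R^l$, and $(W^0,B)$ is a Brownian motion on a filtered probability space with measure $\PP$.

\begin{ass}\label{A1}
The matrix $\Sigma=(\rho,\tilde\rho)$ is a bounded Borel function of $(t,x)$, Lipschitz in $x$ uniformly in $t$, and $a=\Sigma\Sigma^*\ge\nu I$ for some $\nu>0$.
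\end{ass}

\begin{ass}\label{A2}
The pair $(U,V)$ is a weak solution of \eqref{model} on $[0,T]$ satisfying \eqref{energy}, and $U_0$ has a density $p_0$.
\end{ass}

These two assumptions hold throughout. The next one is removed in Section \ref{sec:deg}.

\begin{ass}\label{A3}
$\rho\rho^*\ge\nu' I$ for some $\nu'>0$.
\end{ass}

Put
\[
\sigma=a^{1/2},\quad \beta=\sigma^{-1}(b-\tfrac12\dv a),\quad \gamma=h-\dv\tilde\rho,\quad \kappa=\sigma^{-1}\tilde\rho,\quad q=1+|b|^2+|h|^2 .
\]
Then $\sigma$ is Lipschitz in $x$ and $|\beta|^2+|\gamma|^2\le Cq$. Since $\kappa\kappa^*=I-\sigma^{-1}\rho\rho^*\sigma^{-1}$, the operator norm of $\kappa$ is at most one. Under Assumption \ref{A3} it is bounded away from one.

We call $p_t(x,v)$ the \emph{unnormalized filtering density} if
\begin{equation}\label{defp}
\E\,G(U_t,V_{\cdot\wedge t})=\int G(x,v_{\cdot\wedge t})\,p_t(x,v)\,\d\mu\qquad\text{for all Borel }G\ge0 .
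\end{equation}
Its existence is part of our results. Evaluating $p_t$ at the observed path, Bayes' rule gives
\begin{equation}\label{bayes}
\E[\phi(U_t)\mid\F^V_t]=\frac{\langle p_t,\phi\rangle}{\langle p_t,1\rangle}
\end{equation}
for bounded Borel $\phi$. Let $Q_t=\exp(\int_0^th_s(U_s)\cdot\d V_s-\frac12\int_0^t|h_s(U_s)|^2\d s)$. If $\tilde\PP=Q_T^{-1}\PP$ is a probability measure, then $V$ is a $\tilde\PP$-Brownian motion and \eqref{defp} says that
\begin{equation}\label{KSf}
\langle p_t,\phi\rangle=\tilde\E[\phi(U_t)Q_t\mid\F^V_t].
\end{equation}
Definition \eqref{defp} does not require this property of $\tilde\PP$.

\subsection{Forward backward doubly stochastic calculus}

For $S=\sigma$ or $S=\Sigma$ consider
\begin{equation}\label{ref}
\d X_t=\tfrac12\dv a_t(X_t)\,\d t+S_t(X_t)\,\d N_t ,
\end{equation}
where $N$ is a Brownian motion. Girsanov's theorem removes the drift and leaves a Lipschitz equation. Hence $(X,N)$ exists, is unique in law and is Markov. Moreover $\sup_t|X_t-X_0|$ has exponential moments of all orders, uniformly in $X_0$. Integrating the law of $(X,N)$ over $X_0$ with respect to Lebesgue measure gives a $\sigma$-finite measure $\bP^S$. The next lemma is a version of the time reversal theorem in \cite{P86}.

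\begin{lem}\label{reversal}
Under $\bP^S$ each $X_t$ has Lebesgue distribution. The process $\bar N_t=N_t+\int_0^t\dv S_r(X_r)\d r$ is a backward Brownian motion: for $s<t$, conditionally on $\sigma(X_r,N_r-N_t:r\ge t)$, the increment $\bar N_t-\bar N_s$ is centered Gaussian with covariance $(t-s)I$.
\end{lem}

\begin{proof}
Fix a vector $\lambda$ and $f\in C_c^\infty$. The problem
\[
\partial_su+\dv(\tfrac12a\nabla u+uS\lambda)=0,\qquad u(t,\cdot)=f,
\]
written in nondivergence form, has bounded measurable coefficients and a uniformly elliptic leading coefficient that is Lipschitz in $x$. It therefore has a solution in $W^{1,2}_r$ with $r>d+2$ \cite{K07}. It\^o's formula for such functions \cite{K80} gives
\[
u(s,x)=\E\Big[f(X_t)e^{\lambda\cdot(\bar N_t-\bar N_s)-|\lambda|^2(t-s)/2}\,\Big|\,X_s=x\Big].
\]
In particular $|u(s,x)|\le Ce^{-|x|}$. Test the equation with a cutoff $\chi(x/R)$, move the derivatives off $u$, and let $R\to\infty$. This gives $\int u(s,x)\d x=\int f\d x$. For $\lambda=0$ it is the first assertion. For general $\lambda$ it identifies the conditional Laplace transform of $\bar N_t-\bar N_s$ given $X_t$. The Markov property at $t$ completes the proof.
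\end{proof}

For $S=\Sigma$ we denote the process by $(\xi,N)$, and both the measure and its integral by $\bR$. The superscript $(2)$ denotes the last $l$ components of a vector. We recall the localized form of Girsanov's theorem (cf.\ \cite[Chapter 7]{LS}).

\begin{lem}\label{girsanov}
Let $\theta$ satisfy $\Sigma\theta=b-\frac12\dv a$ and $|\theta|^2\le Cq$. Suppose either that $\theta^{(2)}=h$, in which case coefficients are evaluated at $v=N^{(2)}$ under $\bR$, or that $b,h,\theta$ do not depend on $v$. Put $\tau_n=\inf\{t\le T:\int_0^tq_s(\xi_s)\d s>n\}$, with $\inf\emptyset=\infty$, and
\[
L_t=\exp\Big(\int_0^t\theta_s(\xi_s)\cdot\d N_s-\frac12\int_0^t|\theta_s(\xi_s)|^2\d s\Big)
\]
if $\int_0^tq_s(\xi_s)\d s<\infty$, and $L_t=0$ otherwise. Let $N'=(W^0,B)+\int_0^\cdot\theta_s(U_s)\d s$. Then the law of $(U,N')$ on $[0,t]$ is $p_0(\xi_0)L_t\bR$, and
\begin{equation}\label{noloss}
\bR[p_0(\xi_0)L_{\tau_n};\tau_n\le T]\longrightarrow0 .
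\end{equation}
\end{lem}

\begin{proof}
The pair $(U,N')$ satisfies \eqref{ref} with $S=\Sigma$. Define $\tau_n$ along this pair. Remove the drift of $N'$ up to $\tau_n\wedge T$ by Girsanov's theorem, and continue the pair after $\tau_n$ as a weak solution of \eqref{ref}. The resulting process has law $p_0(\xi_0)\bR$. The continuation does not change $\tau_n$, because the energy along $U$ is continuous and $q\ge1$. Hence the two measures in the statement agree on $\{\tau_n\ge t\}$, and the left side of \eqref{noloss} equals $\PP(\tau_n\le T)$. Now let $n\to\infty$ and use \eqref{energy}.
\end{proof}

The FBDSDE is posed on a different space. It carries the solution $(X,W)$ of \eqref{ref} with $S=\sigma$, and an independent $l$-dimensional Brownian motion $V$. Write $\bP=\bP^\sigma\otimes\mathbb W$, with integral $\bE$. Thus $(X_t,V)$ has distribution $\mu$ for every $t$. Coefficients without arguments are evaluated at $(t,X_t,V)$. Convergence and boundedness in probability refer to any probability measure equivalent to $\bP$.

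Forward It\^o integrals against $(W,V)$ use the filtration $\sigma(X_r,W_r,V_r:r\le t)$. They are local martingales conditionally on $X_0$. Backward It\^o integrals $\int\cdot\,\bd\bar W$, with $\bar W$ as in Lemma \ref{reversal}, use $\sigma(X_r,W_r-W_t:r\ge t)\vee\F^V_T$. They are local martingales in reversed time, conditionally on $X_T$.

Each integral over $[s,t]$ is defined, by stopping in its own direction, on the event where its integrand belongs to $L^2(s,t)$. If integrands converge in $L^2(s,t)$ in probability on an event, their integrals converge uniformly in probability on that event. In particular integrals are local: they agree on any event on which the integrands agree.

For a continuous local martingale $M$ starting from zero, write $M^*=\sup|M|$, and let $[M]$ be its total quadratic variation. The exponential supermartingale inequality gives, for every $\lambda>0$, a random variable $\eta\ge0$ with
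\begin{equation}\label{expo}
M^*\le\lambda[M]+\eta,\qquad \operatorname{Prob}(\eta>z)\le2e^{-2\lambda z}.
\end{equation}

The following formula is that of \cite[Lemma 1.3]{PP}, except that no moments are assumed and $W$ occurs in both directions.

\begin{lem}\label{ito}
Let $\Xi$ be a measurable vector process adapted to both filtrations. Let $\Phi$ be forward adapted and $\Psi$ backward adapted. Suppose that, on some event, $\Xi$ is continuous on $[s,t]$, $\int_s^t(|f|+|\Phi|^2+|\Psi|^2)\d r<\infty$, and
\[
\d\Xi=f\,\d r+\Phi\,\d(W,V)+\Psi\,\bd\bar W\quad\text{on }[s,t].
\]
Then on that event, for $G\in C^2$,
\[
\d G(\Xi)=DG(\Xi)\big(f\,\d r+\Phi\,\d(W,V)+\Psi\,\bd\bar W\big)+\tfrac12D^2G(\Xi):(\Phi\Phi^*-\Psi\Psi^*)\,\d r .
\]
\end{lem}

\begin{proof}
On a step $[r_i,r_{i+1}]$ of a partition write $\Delta\Xi=\Delta K+\Delta I+\Delta J$ for the three terms. Taylor's formula for $G$ and for $DG$ gives
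\begin{align*}
\Delta G(\Xi)={}&DG(\Xi_{r_i})(\Delta K+\Delta I)+DG(\Xi_{r_{i+1}})\Delta J\\
&+\tfrac12D^2G(\Xi_{r_i})(\Delta\Xi,\Delta\Xi-2\Delta J)+o(|\Delta\Xi|^2+|\Delta J|^2),
\end{align*}
uniformly in $i$. The sums of the first line converge in probability to the three first order integrals. Second order terms containing $\Delta K$ vanish in the limit. By symmetry of $D^2G$ the mixed terms in $\Delta I,\Delta J$ cancel, leaving $\frac12D^2G(\Delta I,\Delta I)-\frac12D^2G(\Delta J,\Delta J)$. The discrete quadratic variations of $I$ and $J$ converge uniformly in probability, and $D^2G(\Xi)$ is continuous. This identifies the limit and shows that the remainders vanish.
\end{proof}

\begin{lem}[cf.\ \cite{LZ,S}]\label{divergence}
If $g$ is $\R^d$-valued and $g,\nabla g\in L^2(\d t\otimes\mu)$, then
\[
\int_s^tg_r(X_r)\cdot(\bd\bar W_r-\d W_r)=\int_s^t\dv(\sigma_rg_r)(X_r)\,\d r .
\]
\end{lem}

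\begin{proof}
Condition on $V$. By Lemma \ref{reversal}, both sides are continuous maps from $L^2(0,T;H^1)$ to $L^2(\bP^\sigma)$. So it suffices to take $g\in C_c^\infty(\R^d;\R^d)$ on a time interval. The difference of the right and left Riemann sums then converges to the covariation of $g(X)$ and $W$ plus $\int g\cdot\dv\sigma\,\d r$. This is the right side.
\end{proof}

\begin{lem}\label{selfnorm}
Let $M$ be a continuous local martingale starting from zero on a probability space. Let $A,S\ge0$ be arbitrary finite random variables with $[M]\le SA$. Then
\[
\E(M^*-A/4)^+\le C\|S\|_{6/5}
\]
with an absolute constant $C$.
\end{lem}

\begin{proof}
Dividing $M,A,S$ by the same number, assume $\|S\|_{6/5}=1$. Let $\eta_j$ be given by \eqref{expo} with $\lambda=2^{-j-2}$, so that $\|\eta_j\|_{12}\le C2^j$. Put $E_0=\{S\le1\}$ and $E_j=\{2^{j-1}<S\le2^j\}$. On $E_j$ we have $M^*\le A/4+\eta_j$. By the inequalities of H\"older and Markov,
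\[
\E(M^*-A/4)^+\le\sum_{j\ge0}\|\eta_j\|_{12}\operatorname{Prob}(E_j)^{11/12}\le C\sum_{j\ge0}2^j2^{-11j/10}<\infty.\qedhere
\]
\end{proof}

\section{FBDSDEs and Optimal Filtering}\label{sec:main}

The time-inverse FBDSDE associated with \eqref{model} is
\begin{equation}\label{FBDSDE}
\left\{\begin{aligned}
\d X_t&=-\tfrac12\dv a\,\d t+\sigma\,\bd\bar W_t,\\
\d Y_t&=Z_t\cdot\bd\bar W_t+(\gamma Y_t-\kappa^*Z_t)\cdot\d V_t-Y_t\,\beta\cdot(\bd\bar W_t-\d W_t),\\
Y_0&=p_0(X_0).
\end{aligned}\right.
\end{equation}
The first line holds for our process $X$ by Lemma \ref{divergence}, applied to the rows of $\sigma$ after a cutoff. The last term in the second line takes the place of the derivative of $b$. Remark 1 below recovers the system of \cite{BCH} from \eqref{FBDSDE}.

Let $\Omega_{s,t}=\{\int_s^tq_r(X_r)\d r<\infty\}$.

\begin{defn}\label{sol}
A solution of \eqref{FBDSDE} is a pair of measurable processes $(Y,Z)$ with values in $\R\times\R^d$ such that $Y_0=p_0(X_0)$ and:
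\begin{enumerate}
\item[(i)] $(Y_t,Z_t)$ is measurable with respect to the completion of $\sigma(X_t)\vee\F^V_t$;
\item[(ii)] for all $s<t$, almost everywhere on $\Omega_{s,t}$, the path $Y$ is continuous on $[s,t]$, $\int_s^t|Z_r|^2\d r<\infty$, and the equation holds on $[s,t]$.
\end{enumerate}
We write $Y_t=Y_t(X_t,V)$ and call $\bE Y_t=\int Y_t(x,v)\d\mu$ the mass at time $t$. Two solutions are identified if their first components agree a.e.\ for each $t$, and their second components agree a.e.\ on each $[s,t]\times\Omega_{s,t}$.
\end{defn}

Suppose $b,h\in L^2([0,T]\times\{|x|\le R\})$ for all $R$ and $\mathbb W$-almost all $v$. Then $\Omega_{0,T}$ has full measure, because $X$ is continuous, independent of $V$, and has Lebesgue marginals. In this case (ii) is the usual equation on $[0,T]$.

Assumption \ref{A3} is in force until Section \ref{sec:deg}. Put
\[
\Phi(y,z)=(\beta y,\ \gamma y-\kappa^*z),\qquad\Psi(y,z)=z-\beta y,\qquad\Gamma(y,z)=|z|^2+qy^2 .
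\]
The equation reads $\d Y=\Phi(Y,Z)\cdot\d(W,V)+\Psi(Y,Z)\cdot\bd\bar W$. Since
\[
|\Psi|^2-|\Phi|^2=|z|^2-|\kappa^*z|^2-2y(\beta-\kappa\gamma)\cdot z-|\gamma|^2y^2,
\]
there are $\varepsilon_0>0$ and $C$ such that
\begin{equation}\label{coercive}
|\Phi|^2+|\Psi|^2\le C\Gamma,\qquad|\Psi|^2-|\Phi|^2\ge2\varepsilon_0\Gamma-Cqy^2 .
\end{equation}
These constants depend only on the dimensions and the bounds in Assumptions \ref{A1} and \ref{A3}.

\subsection{Feynman--Kac type formula for a killed model}

Choose
\[
\theta=\big(\rho^*(\rho\rho^*)^{-1}(b-\tfrac12\dv a-\tilde\rho h),\ h\big)
\]
in Lemma \ref{girsanov}, and write $V=N^{(2)}$ under $\bR$. Fix $\Lambda$ such that $28|\theta|^2+8q\le8\Lambda q$ and $\Lambda\ge C_1$. Here $C_1$ is the constant in \eqref{drift} below, which does not depend on $\Lambda$. For $k\ge1$ put
\[
c^k=\Lambda q\one_{\{q>k\}},\qquad p_0^k=(p_0\wedge k)\one_{\{|x|\le k\}},\qquad
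\ell^k_t=p_0^k(\xi_0)L_t\exp\Big(-\int_0^tc^k_s(\xi_s)\d s\Big).
\]
Thus $b$ and $h$ are left unchanged, and the signal is killed where they are large.

\begin{thm}\label{FK}
Under Assumptions \ref{A1}--\ref{A3}, the distribution of $(\xi_t,V_{\cdot\wedge t})$ under $\ell_t^k\bR$ has a density $p_t^k$ in the sense of \eqref{defp}, and
\begin{equation}\label{L2}
\int_0^T\!\!\int\big(qp^k+q(p^k)^2+|\nabla p^k|^2\big)\d\mu\,\d t<\infty .
\end{equation}
The process $Y_t^k=p_t^k(X_t)$ has a continuous version with $\bE\sup_t(Y_t^k)^2<\infty$. With $Z_t^k=\sigma\nabla p_t^k(X_t)$ it satisfies, on all of $[0,T]$,
\begin{equation}\label{killed}
\d Y^k=\Phi(Y^k,Z^k)\cdot\d(W,V)+\Psi(Y^k,Z^k)\cdot\bd\bar W-c^kY^k\,\d t .
\end{equation}
Finally, $p_t^k$ increases to the unnormalized filtering density $p_t$.
\end{thm}

\begin{proof}
\emph{(i) Moments.} Under $\bR$, coefficients are evaluated along $\xi$. Let $\hat L_t=L_t\exp\int_0^t(q-c^k)\d s$, with value zero when $L_t=0$. By the choice of $\Lambda$,
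\[
28|\theta|^2+8q-8c^k\le8\Lambda k .
\]
Hence, up to each $\tau_n$, $\hat L^8$ is at most $e^{8\Lambda kT}$ times the stochastic exponential of $8\int\theta\cdot\d N$. By the maximal inequality, $\hat L^*=\sup_t\hat L_t$ has a fourth moment bounded uniformly in $\xi_0$. Since $\ell_t^k=p_0^k(\xi_0)\hat L_t\exp(-\int_0^tq\,\d s)$,
\begin{equation}\label{ell}
\int_0^Tq\,(\ell_t^k)^j\,\d t\le\big(p_0^k(\xi_0)\hat L^*\big)^j,\qquad j=1,2 .
\end{equation}

We have $V=\bar N^{(2)}-\int_0^\cdot\dv\tilde\rho\,\d s$. Put
\[
J_t=\exp\Big(\int_0^t\dv\tilde\rho\cdot\bd\bar N^{(2)}-\frac12\int_0^t|\dv\tilde\rho|^2\d s\Big).
\]
By Lemma \ref{reversal} and Girsanov's theorem in reversed time, under $J_t\bR$ the point $\xi_t$ has Lebesgue distribution and, given $\xi_t$, $V$ is a Brownian motion on $[0,t]$. So $p_t^k$ exists, and $p_t^k(\xi_t,V)$ is the conditional expectation of $\ell_t^k/J_t$ under $J_t\bR$ given $(\xi_t,V_{\cdot\wedge t})$. Let $O=\{|\xi_0|\le k\}$. Jensen's inequality, \eqref{ell} and H\"older's inequality give
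\begin{align*}
\int_0^T\!\!\int q(p^k)^2\d\mu\,\d t&\le\bR\int_0^Tq\,(\ell^k_t)^2J_t^{-1}\d t\\
&\le k^2\,\bR\big[\one_O(\hat L^*)^4\big]^{1/2}\,\bR\big[\one_Oe^{|\xi_T|}\big]^{1/4}\,\bR\big[e^{-|\xi_T|}\sup_tJ_t^{-4}\big]^{1/4}.
\end{align*}
All three factors are finite; for the last, condition on $\xi_T$ and use that $\dv\tilde\rho$ is bounded. The bound for $qp^k$ follows from \eqref{ell} with $j=1$.

\emph{(ii) The gradient.} We drop the index $k$. For $\phi\in C_c^\infty$, up to $\tau_n$,
\[
\d(\ell\phi(\xi))=\ell\big(\tfrac12a:D^2\phi+b\cdot\nabla\phi-c\phi\big)\d t+\ell(\phi\theta+\Sigma^*\nabla\phi)\cdot\d N .
\]
By \eqref{ell} the drift is integrable and the stochastic integrand is square integrable. By \eqref{noloss} no boundary term remains as $n\to\infty$. Conditioning on $V$ and integrating over $\xi_0$, we obtain in the sense of distributions
\begin{equation}\label{zakai}
\d p=\big(\tfrac12\partial_{ij}(a_{ij}p)-\dv(bp)-cp\big)\d t+\big(hp-\dv(\tilde\rho p)\big)\cdot\d V .
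\end{equation}
Let a superscript $\varepsilon$ denote convolution in $x$ with a standard nonnegative mollifier. Friedrichs' lemma states that $\|\partial_j(fu)^\varepsilon-f\partial_ju^\varepsilon\|_2\le C\|\nabla f\|_\infty\|u\|_2$. Together with step (i) it gives
\[
\d p^\varepsilon=\big(\dv(\tfrac12a\nabla p^\varepsilon+G_\varepsilon)-(cp)^\varepsilon\big)\d t+(H_\varepsilon-\tilde\rho^*\nabla p^\varepsilon)\cdot\d V,
\]
with $G_\varepsilon,H_\varepsilon$ bounded in $L^2(\d t\otimes\mu)$ uniformly in $\varepsilon$. For fixed $\varepsilon$, $p^\varepsilon$ is a continuous semimartingale in every Sobolev space $H^n$. Apply It\^o's formula to $\|p_t^\varepsilon\|_2^2$ and localize its martingale part. Using $\langle(cp)^\varepsilon,p^\varepsilon\rangle\ge0$ and $a-\tilde\rho\tilde\rho^*\ge\nu'I$, we find
\[
\frac{\nu'}2\int_0^T\!\!\int|\nabla p^\varepsilon|^2\d\mu\,\d t\le\|p_0^k\|_2^2+C\int_0^T\!\!\int(|G_\varepsilon|^2+|H_\varepsilon|^2)\d\mu\,\d t .
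\]
This proves \eqref{L2}.

\emph{(iii) The equation along $X$.} We can now write \eqref{zakai} as
\[
\d p=(\dv G-cp)\d t+H\cdot\d V,\qquad G=\tfrac12a\nabla p-\sigma\beta p,\quad H=\gamma p-\tilde\rho^*\nabla p,
\]
with $G,H\in L^2(\d t\otimes\mu)$. Put $g_\varepsilon=\sigma^{-1}(G^\varepsilon+\frac12a\nabla p^\varepsilon)$. Under $\bP$ the processes $X$ and $V$ are independent, so the It\^o--Wentzell formula gives
\[
\d p_t^\varepsilon(X_t)=\big(\dv(\sigma g_\varepsilon)-(cp)^\varepsilon\big)\d t+\sigma\nabla p^\varepsilon\cdot\d W+H^\varepsilon\cdot\d V .
\]
By Lemma \ref{divergence} we may replace $\dv(\sigma g_\varepsilon)\d t$ by $g_\varepsilon\cdot(\bd\bar W-\d W)$. As $\varepsilon\to0$, we have $g_\varepsilon\to\sigma\nabla p-\beta p$, $\nabla p^\varepsilon\to\nabla p$ and $H^\varepsilon\to H$ in $L^2(\d t\otimes\mu)$, and $(cp)^\varepsilon\to cp$ in $L^1(\d t\otimes\mu)$. Since $(X_t,V)$ has distribution $\mu$, all the integrals converge uniformly in $t$, in $L^2(\bP)$ or $L^1(\bP)$. This gives the continuous version and \eqref{killed}. Dropping the nonpositive term in \eqref{killed} and applying Doob's inequality in each direction gives $\bE\sup_t(Y_t^k)^2<\infty$.

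Finally, $\int_0^tc^k\d s\downarrow0$ whenever $\int_0^tq\,\d s<\infty$. Hence $\ell_t^k\uparrow p_0(\xi_0)L_t$, and the last assertion follows from Lemma \ref{girsanov}.
\end{proof}

\subsection{Time-inverse FBDSDEs}

The bounds in Theorem \ref{FK} depend on $k$. We remove the killing by an estimate that involves only the energy of the individual path.

\begin{thm}\label{existence}
Under Assumptions \ref{A1}--\ref{A3}, equation \eqref{FBDSDE} has a solution with $Y\ge0$ and $Y_t=p_t(X_t)$ a.e.\ for every $t$. For $s<t$,
\[
\sup_{s\le r\le t}|Y_r-Y^k_r|+\int_s^t|Z_r-Z_r^k|^2\d r\longrightarrow0\quad\text{in probability on }\Omega_{s,t}.
\]
\end{thm}

\begin{proof}
Fix $s<t$, $j>k$ and $\delta>0$. Put $D=Y^j-Y^k\ge0$ and $\zeta=Z^j-Z^k$. The drift of $D$ is
\[
-c^jD+(c^k-c^j)Y^k\ge-\Lambda qD .
\]
Let $G(y)=\log(1+y/\delta)$ and
\[
A=\int_s^t\frac{\Gamma(D,\zeta)}{(\delta+D)^2}\d r,
\]
which is finite by \eqref{L2}. Lemma \ref{ito} and \eqref{coercive} give, for $r\in[s,t]$,
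\[
G(D_r)+\varepsilon_0\int_r^t\frac{\Gamma(D,\zeta)}{(\delta+D)^2}\d u\le G(D_t)+C\int_s^tq\,\d u+2M_1^*+2M_2^* .
\]
Here $M_1$ and $M_2$ are the forward and backward integrals on $[s,t]$ of $\Phi(D,\zeta)/(\delta+D)$ and $\Psi(D,\zeta)/(\delta+D)$. Both satisfy $[M_i]\le CA$. By \eqref{expo}, $M_i^*\le\varepsilon_0A/16+\eta_i$, where the $\eta_i$ are bounded in probability uniformly in $j,k,\delta$. Use the inequality once at $r=s$ and once at a maximum point of $D$. Adding, we obtain
\begin{equation}\label{harnack}
\sup_{[s,t]}\log\Big(1+\frac D\delta\Big)+\frac{\varepsilon_0}2A\le2\log\Big(1+\frac{D_t}\delta\Big)+C\int_s^tq\,\d u+4(\eta_1+\eta_2).
\end{equation}

Since $Y_t^k\uparrow p_t(X_t)<\infty$, there are numbers $\delta_k\to0$ such that $p_t(X_t)-Y_t^k\le\delta_k$ with probability tending to one. Take $\delta=\delta_k$. On $\Omega_{s,t}$ the right side of \eqref{harnack} is then bounded in probability, uniformly in $j>k$. So are $\delta_k^{-1}\sup_{[s,t]}D$ and
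\[
\delta_k^{-2}\int_s^t\Gamma(D,\zeta)\d r\le A\sup_{[s,t]}(1+D/\delta_k)^2 .
\]
Thus $(Y^k,Z^k)$ is Cauchy in probability on $\Omega_{s,t}$, in $C([s,t])\times L^2(s,t)$.

Put $Y=\sup_kY^k$ where this is finite, and $Y=0$ elsewhere. Choose a subsequence of $Z^k$ that converges a.e.\ on $[s,t]\times\Omega_{s,t}$ for all $s,t\in T\mathbb Q\cap[0,T]$. Let $Z$ be its limit where the limit exists, and zero elsewhere. Then Definition \ref{sol}(i) holds. Exhausting an arbitrary interval by such intervals identifies the limit on every $\Omega_{s,t}$ with $(Y,Z)$. By \eqref{coercive} the stochastic integrals in \eqref{killed} converge on $\Omega_{s,t}$. On the same event,
\[
\int_s^tc^kY^k\d r\le\Lambda\sup_{[s,t]}Y\int_s^tq\one_{\{q>k\}}\d r\longrightarrow0 .
\]
This proves (ii).
\end{proof}

The next theorem assumes no moments of $Y$ or $Z$.

\begin{thm}\label{comparison}
Under Assumptions \ref{A1}--\ref{A3}, every solution of \eqref{FBDSDE} with $Y\ge0$ satisfies $Y_t\ge p_t(X_t)$ a.e., for each $t$.
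\end{thm}

\begin{proof}
It suffices to prove $Y_t\ge Y_t^k$ for fixed $k$ and $t$. Let
\[
w(x)=e^{-\sqrt{1+|x|^2}},\qquad F(y)=\sqrt{1+(y^+)^3}-1 .
\]
Then $|\nabla w|+|D^2w|\le Cw$ and $F\in C^2(\R)$. For $y>0$ we have $F'=\frac32y^2(1+y^3)^{-1/2}$ and $F''=(3y+\frac34y^4)(1+y^3)^{-3/2}$. Therefore
\begin{equation}\label{F}
F''\le C,\qquad\tfrac12F'\le yF''\le2F',\qquad F\le yF'\le3F,\qquad(F')^2\le3y^{3/2}F'' .
\end{equation}
For $\delta>0$ put $\Delta=Y^k-Y$, $\zeta=Z^k-Z$ and $D=\Delta-\delta$. Below, $F,F',F''$ are evaluated at $D$. They vanish unless $D>0$, and in that case $\delta<\Delta\le Y^k$.

\emph{(i) It\^o's formula for $w(X)F(D)$ holds on all of $[0,T]$.} Since $Y^k$ is continuous, almost every path admits a partition with points in $T\mathbb Q$ such that, on each closed piece, either $Y^k<\delta$ throughout or $Y^k>\delta/2$ throughout. On a piece of the first kind, $F(D)$ and all the integrands in the formula vanish. On a piece of the second kind $\int q\,\d r<\infty$, because $\int_0^Tq(Y^k)^2\d r<\infty$ by \eqref{L2}. There Lemma \ref{ito} applies to $(X,D)$, with $X$ written in the forward form \eqref{ref}. There are only countably many such partitions. Hence the stochastic integrands belong to $L^2(0,T)$ almost everywhere, and locality of the integrals proves the claim.

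\emph{(ii) The drift.} The drift of $w(X)F(D)$ equals
\[
\tfrac12F\dv(a\nabla w)+F'\Delta\,\beta\cdot\sigma\nabla w-wc^kY^kF'+\tfrac12wF''\big(|\Phi(\Delta,\zeta)|^2-|\Psi(\Delta,\zeta)|^2\big).
\]
By \eqref{F},
\[
F\le\Delta F'\le2\Delta^2F'',\qquad\Delta^2F''\le4DF'+C\delta^2\one_{\{Y^k>\delta\}} .
\]
Using these bounds, \eqref{coercive} and $Y^kF'\ge DF'$, we see that the drift is at most
\begin{equation}\label{drift}
w\Big(-\varepsilon_0F''\,\Gamma(\Delta,\zeta)+(C_1q-c^k)DF'+C\delta^2q\one_{\{Y^k>\delta\}}\Big).
\end{equation}
The constant $C_1$ depends only on the dimensions and the bounds in Assumptions \ref{A1} and \ref{A3}. Since $\Lambda\ge C_1$, we have $(C_1q-c^k)DF'\le KF$ with $K=3C_1k$. Also $D_0<0$. It follows that
\begin{equation}\label{key}
e^{-Kt}w(X_t)F(D_t)+A\le M_1+M_2+R_\delta,
\end{equation}
where
\[
A=\varepsilon_0\int_0^te^{-Kr}wF''\,\Gamma(\Delta,\zeta)\d r<\infty,\qquad R_\delta=C\delta^2\int_0^Tq\one_{\{Y^k>\delta\}}\d r .
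\]
The terms $M_1$ and $M_2$ are the forward and backward integrals over $[0,t]$ with respective integrands
\[
e^{-Kr}\big(wF'\Phi(\Delta,\zeta)+F\,(\sigma\nabla w,0)\big)\qquad\text{and}\qquad e^{-Kr}wF'\Psi(\Delta,\zeta).
\]
The integrand of $R_\delta$ is dominated by $Cq(Y^k)^2$. So $R_\delta\in L^1(\bP)$, and $\bE R_\delta\to0$ as $\delta\to0$.

\emph{(iii) Both stochastic integrals have mean zero.} By \eqref{coercive} and \eqref{F},
\[
[M_i]\le SA,\qquad S=C\sup_rw(X_r)\,\sup_r(Y_r^k)^{3/2}.
\]
The variable $S$ does not involve $(Y,Z)$. H\"older's inequality gives
\[
\bE\big[e^{(|X_0|+|X_T|)/2}S^{6/5}\big]\le C\,\bE\big[e^{5|X_0|+5|X_T|}\sup_rw(X_r)^{12}\big]^{1/10}\,\bE\big[\sup_r(Y_r^k)^2\big]^{9/10}.
\]
This is finite, because the first integrand on the right is at most $\exp(-2|X_0|+17\sup_r|X_r-X_0|)$. Another application of H\"older's inequality shows that
\[
\int\bE[S^{6/5}\mid X_0=x]^{5/6}\d x+\int\bE[S^{6/5}\mid X_T=x]^{5/6}\d x<\infty .
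\]
Apply Lemma \ref{selfnorm} to $M_1$ conditionally on $X_0$, and to $M_2$ conditionally on $X_T$. We get $M_i^*\le A/4+\chi_i$ with $\chi_i\in L^1(\bP)$. By \eqref{key}, $A\le2(\chi_1+\chi_2+R_\delta)$. Hence $A$, $M_1^*$ and $M_2^*$ are integrable, and $\bE M_1=\bE M_2=0$.

Integrating \eqref{key} now yields
\[
\bE\big[w(X_t)F(Y_t^k-Y_t-\delta)\big]\le e^{Kt}\,\bE R_\delta .
\]
Letting $\delta\downarrow0$ gives $Y_t^k\le Y_t$ a.e.
\end{proof}

Combining the last two theorems gives our main result.

\begin{thm}\label{main}
Let Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold, with $b$ and $h$ possibly depending on past observations. Then \eqref{FBDSDE} has exactly one solution such that $Y\ge0$ and $\bE Y_t\le1$ for all $t$. It is the minimal nonnegative solution, and $Y_t(x,v)$ is the unnormalized filtering density. In particular, for every $t$ and every bounded Borel $\phi$,
\[
\E[\phi(U_t)\mid\F_t^V]=\frac{\langle Y_t,\phi\rangle}{\langle Y_t,1\rangle}\quad\text{a.s.}
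\]
If $\tilde\PP$ is a probability measure, then also $\langle Y_t,\phi\rangle=\tilde\E[\phi(U_t)Q_t\mid\F_t^V]$.
\end{thm}

\begin{proof}
The solution $(Y,Z)$ of Theorem \ref{existence} has mass one by \eqref{defp}, and it is minimal by Theorem \ref{comparison}. A nonnegative solution $(Y',Z')$ of mass at most one therefore has $Y'_t=Y_t$ a.e.\ for each $t$. On $\Omega_{s,t}$ the two paths coincide on $[s,t]$ by continuity. Lemma \ref{ito} applied to $(Y-Y')^2$, together with \eqref{coercive}, then gives $\int_s^t|Z-Z'|^2\d r=0$. The two formulas are \eqref{bayes} and \eqref{KSf}.
\end{proof}

\noindent\textbf{Remark 1.} Take the setting of \cite{BCH}: $d=l=1$, $\rho$ and $\tilde\rho$ are independent of $x$, and $b,b',h$ are bounded and independent of $v$. Assumption \ref{A3} is then the contraction condition of \cite{PP} used there. Let $p_0$ be bounded with compact support. Then $p^k=p$ for large $k$, $\bar W=W$, and Lemma \ref{divergence} gives $Y\beta(\bd W-\d W)=(b'Y+\beta Z)\d t$. With $\hat W=-W+\int_0^\cdot\beta\,\d t$, the system becomes
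\[
\d X=b\,\d t-\sigma\,\bd\hat W,\qquad\d Y=-b'Y\,\d t-Z\,\bd\hat W+\Big(hY-\frac{\tilde\rho}\sigma Z\Big)\d V .
\]
After the change of measure that makes $\hat W$ a backward Brownian motion, this is the system of \cite{BCH}. Under the new measure the marginal densities of $X$ are bounded, since $b'$ is bounded. So $(Y,Z)$ is square integrable and is the Pardoux--Peng solution for almost every terminal point. Linearity and continuity in $p_0$ extend this identification to $p_0\in L^1\cap L^2$.

\medskip
\noindent\textbf{Remark 2.} The mass bound cannot be omitted from the uniqueness statement. Let $b=h=0$, $\rho=I$, $\tilde\rho=0$, and let $g_t$ be the heat kernel. Since $X_0\ne0$ a.e., the pair $(g_t(X_t),\nabla g_t(X_t))$ is a nonnegative solution with initial value zero. It can be added to any solution.

\subsection{Arbitrary correlation}\label{sec:deg}

We now drop Assumption \ref{A3} and suppose that $b$ and $h$ do not depend on $v$. Definition \ref{sol} is then too strong. For example, let $d=l=1$, $b=h=\rho=0$, $\tilde\rho=1$ and $p_0=\one_{[0,1]}$. Then $p_t(X_t)=p_0(X_0+W_t-V_t)$ has no continuous version.

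For $0<\vartheta<1$ consider the Ornstein--Uhlenbeck operator in the observation variable,
\[
\mathcal T_\vartheta u(x,v)=\int u\big(x,\vartheta v+\sqrt{1-\vartheta^2}\,v'\big)\,\mathbb W(\d v').
\]
It is a symmetric Markov operator which multiplies the $n$th Wiener chaos by $\vartheta^n$. It converges strongly to the identity in $L^1(\mu)$ as $\vartheta\uparrow1$. For square integrable integrands, $\mathcal T_\vartheta\int g\cdot\d V=\vartheta\int\mathcal T_\vartheta g\cdot\d V$, and $\mathcal T_\vartheta$ commutes with the integrals against $W$ and $\bar W$. So it maps a solution of \eqref{FBDSDE} on $[0,T]$ with square integrable integrands to a solution of the same equation with $(\gamma,\kappa)$ replaced by $(\vartheta\gamma,\vartheta\kappa)$. We denote the latter equation by \eqref{FBDSDE}$_\vartheta$. In the spirit of \cite{LR}, we take this property as the definition.

\begin{defn}
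A family of nonnegative functions $u_t\in L^1(\mu)$, with $u_t$ depending only on $(x,v_{\cdot\wedge t})$, is a generalized solution of \eqref{FBDSDE} if for every $\vartheta\in(0,1)$ there is a nonnegative solution of \eqref{FBDSDE}$_\vartheta$ whose first component equals $\mathcal T_\vartheta u_t(X_t,V)$ a.e., for each $t$.
\end{defn}

\begin{thm}\label{degenerate}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $b,h$ be independent of the observations. The matrix $\rho$ may be degenerate or zero. Then the unnormalized filtering density $p$ exists, and it is the only generalized solution of \eqref{FBDSDE} with $\int u_t\,\d\mu\le1$ for all $t$. More precisely, each equation \eqref{FBDSDE}$_\vartheta$ has exactly one nonnegative solution $(Y^\vartheta,Z^\vartheta)$ of mass at most one, and for every $t$
\[
Y_t^\vartheta(x,v)=\mathcal T_\vartheta p_t(x,v),\qquad\lim_{\vartheta\uparrow1}\int|Y^\vartheta_t-p_t|\,\d\mu=0 .
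\]
\end{thm}

\begin{proof}
We first check that $p_t$ exists. Use Lemma \ref{girsanov} with $\theta=\Sigma^*a^{-1}(b-\frac12\dv a)$. On $[0,t]$, the pair $(U,V)$ has the law of $(\xi,\bar N^{(2)}+\int_0^\cdot g_s(\xi_s)\d s)$ under $p_0(\xi_0)L_t\bR$, where $g=\gamma-\theta^{(2)}$ and $|g|^2\le Cq$. Put
\[
V^n_s=\bar N^{(2)}_s+\int_0^sg_r(\xi_r)\one_{\{\int_r^tq_u(\xi_u)\d u\le n\}}\d r,\qquad s\le t .
\]
The integrand is backward adapted, and its squared $L^2(0,t)$ norm is at most $Cn$. By Lemma \ref{reversal} and Girsanov's theorem, the conditional law of $V^n$ given $\xi_t$ is equivalent to Wiener measure on $[0,t]$. The truncation has no effect on $\{\int_0^tq\,\d s\le n\}$, and these events exhaust $\{L_t>0\}$. So the law of $(U_t,V|_{[0,t]})$ is absolutely continuous with respect to the product of Lebesgue and Wiener measure. This gives $p_t$.

Next let $B'$ be an independent $l$-dimensional Brownian motion, put $\vartheta'=\sqrt{1-\vartheta^2}$, and define
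\[
V^\vartheta=\vartheta V+\vartheta'B',\qquad B^\vartheta=\vartheta B+\vartheta'B',\qquad B^\perp=\vartheta'B-\vartheta B' .
\]
Then $(W^0,B^\perp,B^\vartheta)$ is a Brownian motion, and
\[
\d U=b\,\d t+(\rho,\vartheta'\tilde\rho)\,\d(W^0,B^\perp)+\vartheta\tilde\rho\,\d B^\vartheta,\qquad\d V^\vartheta=\vartheta h\,\d t+\d B^\vartheta .
\]
This model has the same $a$, $\beta$ and events $\Omega_{s,t}$ as \eqref{model}, and its FBDSDE is \eqref{FBDSDE}$_\vartheta$. It satisfies Assumptions \ref{A1} and \ref{A2}. It also satisfies Assumption \ref{A3}, because
\[
\rho\rho^*+(1-\vartheta^2)\tilde\rho\tilde\rho^*\ge(1-\vartheta^2)a .
\]
For Borel $G\ge0$ depending on $(x,v_{\cdot\wedge t})$, the symmetry of $\mathcal T_\vartheta$ gives
\[
\E\,G(U_t,V^\vartheta)=\int(\mathcal T_\vartheta G)\,p_t\,\d\mu=\int G\,\mathcal T_\vartheta p_t\,\d\mu .
\]
So the unnormalized density of the new model is $\mathcal T_\vartheta p_t$. By Theorem \ref{main} it is given by the unique nonnegative solution of \eqref{FBDSDE}$_\vartheta$ with mass at most one. Hence $p$ is a generalized solution. The convergence follows from the strong continuity of $\mathcal T_\vartheta$.

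If $u$ is another generalized solution of mass at most one, the same uniqueness gives $\mathcal T_\vartheta u_t=\mathcal T_\vartheta p_t$ for all $\vartheta<1$. Letting $\vartheta\uparrow1$ gives $u_t=p_t$.
\end{proof}

\section{Closing Remarks}\label{sec:close}

For a signal with an initial density and a bounded, Lipschitz, uniformly elliptic diffusion coefficient, finite energy along the signal is enough for the time-inverse FBDSDE to determine the filter. The equation holds in the pathwise sense of Definition \ref{sol} when the unobserved noise is uniformly nondegenerate. It holds in the generalized sense for arbitrary correlation, if $b$ and $h$ do not depend on the observations.

Condition \eqref{energy} is satisfied by every nonexploding signal that avoids a closed set outside which $b$ and $h$ are locally bounded. This covers discontinuous sensors of arbitrary growth, Bessel drifts in dimension at least two, and noncolliding particle systems with singular repulsion. We have not addressed convergence rates, either for the limit $\vartheta\uparrow1$ or for time discretizations of \eqref{FBDSDE}.

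\end{document}
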